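# Average-Case Hardness of Exact Linear Threshold Influence on Undirected Networks: Near-Tight Treewidth Bounds under Non-uniform ETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen, Yuan and Zhang proved that exact influence spread in the linear threshold model is #P-hard when an adversary chooses the network, the weights and the seed. We show that on undirected networks the difficulty is governed by treewidth and persists for typical weights. Fix any connected undirected network and any nonempty seed set, and let $k$ be the treewidth of the network without its seeds. Draw the weights at random with sufficiently high logarithmic precision. Under the non-uniform exponential time hypothesis (ETH), a circuit that returns the exact spread for even an inverse polynomial fraction of the weights has size at least $2^{k/\mathrm{polylog}\,k}$. Dynamic programming matches this exponent up to a polylogarithmic factor. With no hypothesis, we prove average-case #P-hardness under randomized reductions for every efficiently constructible family in which $k$ is polynomially large. Finally, under non-uniform ETH, we obtain a near-tight bound for weights $1/\mathrm{degree}$ on Erdős–Rényi graphs just above the critical window.**

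***Keywords*—influence spread; linear threshold model; average-case complexity; treewidth**

## I. Introduction

The influence spread of a seed set is the expected number of people in a social network whom it eventually activates. Kempe, Kleinberg and Tardos [2] made this quantity the objective of influence maximization and left its exact computation open. For the linear threshold (LT) model, Chen, Yuan and Zhang [1] proved that the computation is #P-hard, even for one seed.

Their theorem concerns the worst case. The reduction builds a network, adds a seed adjacent to every node, and tunes the weights. In applications the network is given, and the weights come from a simple rule. The experiments in [1] use two such rules: *random weights*, drawn independently and then normalized at each node, and *uniform weights*, equal to the reciprocal of the degree. Worst-case hardness does not exclude a fast exact algorithm for most such instances. It also does not say which networks are hard, or how hard they are.

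We answer these questions for connected undirected networks. Let $k$ be the treewidth of the network after its seeds are removed.

First, we treat random weights on an arbitrary network with an arbitrary nonempty seed set (Section III). Under non-uniform ETH, a circuit that is exact on an $\varepsilon$ fraction of the weights needs size $\varepsilon\,2^{k/\mathrm{polylog}\,k}$, provided each weight has at least $c\log(n/\varepsilon)$ random bits for an absolute constant $c$. Since time $k^{O(k)}$ times a polynomial suffices, this determines the exponent on each individual network up to a polylogarithmic factor. The bound also holds for small random perturbations of given weights.

Second, we prove with no hypothesis that being exact on three quarters of the random weights is #P-hard under randomized reductions. This holds for every efficiently constructible family with polynomially large $k$.

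Third, we treat uniform weights, where a reduction has no weights to choose (Section IV). Consider the random graph of average degree $1+n^{-1/3+\delta}$, for small fixed $\delta>0$. Under non-uniform ETH, computing all single-seed spreads with constant success probability needs circuits of size $2^{n^{3\delta}/\mathrm{polylog}\,n}$. This exponent is also right up to a polylogarithmic factor.

All three results pass through weighted sums of cycles. Sections V and VI prove the lower bound for these sums.

### A. Related work

The closest result is the hardness theorem of [1], whose path formula and interpolation idea we reuse. We know of no earlier average-case or per-network lower bound for LT influence. Recent exact algorithms treat the independent cascade model on graphs of bounded pathwidth [3] or treewidth [4]. Liu and Tao [5] study the maximization problem on acyclic graphs.

Hardness on arbitrary families of large treewidth is known for binary graphical models [6] and weighted matchings [7]. Those results use adversarial weights and place the instance inside a grid minor [9]. Treewidth $k$ is now known to force a grid of side $k^{1/6-o(1)}$ [10], but it cannot force side more than $O(\sqrt{k/\log k})$ [11]. That method therefore cannot give an exponent near $k$. Marx [8] obtains a near-linear exponent for constraint satisfaction, using unbounded domains that are not available here.

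Our average-case arguments follow Lipton's self-reduction of polynomials [12] and its refinements [13], [14]. The crossing gadget rests on a parity relation among pairings, used for Hamiltonicity by Cygan, Kratsch and Nederlof [15]. The embedding borrows clustering and grouping from Andrews [16] and Chuzhoy [17], random layers from Rao and Zhou [18], and the selection of disjoint paths by the local lemma as in [19]. Lemma 9 is in the spirit of rooted grid minors [20].

## II. Linear threshold model and random instances

Let $G$ be an undirected graph on $n$ nodes. Each ordered pair of adjacent nodes has a weight $w(u,v)\ge0$, with $\sum_u w(u,v)\le1$. The weights are *normalized* if all these sums equal 1. Every node draws an independent uniform threshold from $[0,1]$. Starting from the seed set $S$, a node becomes active once the total weight from its active neighbors reaches its threshold. Let $ap(v)$ be the probability that $v$ ends up active. The *influence spread* is $\sigma_L(S)=\sum_v ap(v)$.

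The weight of a path or cycle is the product of its edge weights. The live-edge description of the model gives the following formula.

*Proposition 1 ([1], [2]):* The probability $ap(v)$ is the total weight of the simple paths that start in $S$, contain no other seed, and end at $v$.

*Definition 1:* Fix integers $b_{uv}\ge0$ and a precision $B$. Draw each $x_{uv}$ independently and uniformly from $\{b_{uv}+1,\dots,b_{uv}+2^B\}$, and put $x_v=\sum_u x_{uv}$. The *random weights* are $w(u,v)=x_{uv}/x_v$. The *uniform weights* are $w(u,v)=1/\deg(v)$.

The case $b=0$ is the random rule of [1] at finite precision. Large $b$ gives a small perturbation of given weights.

*Proposition 2 (standard):* If $G-S$ has treewidth $k\geq 1$, then $\sigma_L(S)$ is computable in time $k^{O(k)}$ times a polynomial in the input length.

Proof. Merge the seeds into one node $s$, adding parallel weights, and give every other node an edge of weight 1 to $s$. Then $\sigma_L(S)-|S|$ is the total weight of the directed cycles through $s$, in a graph of treewidth at most $k+1$. The usual dynamic program records degrees and the pairing of path ends in each bag, and has $k^{O(k)}$ states per bag. □

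A statement about a single network calls for a circuit model. Our circuits are Boolean, their size includes the input gates, and they represent rationals as fractions. *Non-uniform ETH* says that for some $\beta>0$ and all large $N$, 3-SAT on $N$ variables needs circuits of size $2^{\beta N}$. By sparsification and the standard linear-size reduction [21], it implies a bound of $2^{\Omega(N)}$ for Hamiltonicity of graphs with at most $N$ edges.

*Proposition 3 ([14]):* There is a constant $C$ with the following property. Let $Q$ be a polynomial of degree at most $d$ in $m$ variables over $\mathbb F_p$, where $p\ge Cd/\varepsilon^2$. If a circuit of size $L$ computes $Q$ on an $\varepsilon$ fraction of the points, then a circuit of size $\mathrm{poly}(L,m,d,1/\varepsilon,\log p)$ computes $Q$ everywhere.

Logarithms are to base 2. We write $\partial Y$ for the set of edges leaving $Y$, and $\bar Y$ for the complement of $Y$. A graph has *expansion* $\varphi$ if $|\partial Y|\ge\varphi\min(|Y|,|\bar Y|)$ for all $Y$. A graph is *subcubic* if its degrees are at most 3. A subcubic minor always occurs as a subdivision.

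## III. Influence computation with random weights

*Theorem 1:* Assume non-uniform ETH. There is a constant $c$ such that the following holds. Let $G$ be any connected undirected graph, and let $S$ be any nonempty seed set such that $G-S$ has treewidth $k\ge c$. Let $0<\varepsilon\le1$ and $B\ge c\log(n/\varepsilon)$, and let $b$ be arbitrary. Every circuit that maps $x$ to $\sigma_L(S)$ with probability at least $\varepsilon$ over the random weights has size at least
$$\varepsilon\cdot 2^{k/\log^c k}.$$

*Theorem 2:* Suppose that a connected undirected graph $G_i$ and a nonempty seed set $S_i$, with $G_i-S_i$ of treewidth at least $i$, can be constructed in time $\mathrm{poly}(i)$. Use random weights with $b=0$ and $B=\lceil c\log n\rceil$, for a sufficiently large constant $c$. Computing $\sigma_L(S_i)$ with probability at least $3/4$ for every $i$ is #P-hard under randomized polynomial-time Turing reductions.

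For an undirected graph $K$ with edge weights $z$, let $\mathrm{cyc}_K(z)$ be the total weight of its simple cycles. We prove the next theorem in Section V.

*Theorem 3:* Assume non-uniform ETH. There is a constant $c$ such that, for every graph $K$ of treewidth $k\ge c$, every circuit that computes $\mathrm{cyc}_K$ on all nonnegative rational weights of at most $k^c$ bits each has size at least $2^{k/\log^c k}$.

### A. From influence to cycle sums

Normalization prevents us from setting weights freely. We get around it by a harmonic rescaling, known in probability as Doob's transform.

*Lemma 4:* Let $G$ be connected and $S\ne\emptyset$. Given an oracle for $\sigma_L(S)$ on normalized rational weights, one can compute $\mathrm{cyc}_{G-S}(z)$ in polynomial time for all rational $z\ge0$.

Proof. Since $\mathrm{cyc}(tz)$ is a polynomial in $t$ of degree at most $n$, interpolation lets us assume that every $z_e<1/n$. Let $M$ be the subgraph formed by the edges of positive weight. It suffices to find the total weight of the cycles through some edge of $M$, because we can then delete that edge and repeat.

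Take a shortest path $P$ from $S$ to $M$. Let $v$ be its last node, $v'$ a neighbor of $v$ in $M$, and $J$ the component of $v$ in $M-v'$. For $u\in J$, let $Z_u$ be the total $z$-weight of the simple $v$–$u$ paths in $J$. The cycles through $vv'$ have total weight
$$z_{vv'}\sum_{u\in J\setminus\{v\}}Z_u\,z_{uv'},$$
so it remains to compute each $Z_u$.

Let $h(u)$ be the total weight of the walks in $J$ from $v$ to $u$ that never return to $v$. These numbers are finite and positive. They are the unique solution of the linear system $h(v)=1$ and $h(u)=\sum_{u'\in J}h(u')z_{u'u}$ for $u\ne v$. Define normalized weights as follows.

- For $u\in J\setminus\{v\}$ and $u'\in J$, put $w(u',u)=z_{u'u}h(u')/h(u)$.
- Each non-seed node of $P$ takes weight 1 from its predecessor.
- The node $v'$ takes weight 1 from a chosen neighbor $a\in J$.
- Every other non-seed node takes weight 1 from a fixed neighbor closer to $S\cup P\cup J\cup\{v'\}$.

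Weights into seeds are arbitrary. The factors $h$ telescope along paths, so Proposition 1 gives $ap(u)=Z_u/h(u)$ on $J$. In particular $ap(v)=1$.

Let $m\ge1$ be the size of the tree that the last rule hangs from $v'$, counting $v'$. The spread $\sigma_a$ for the choice $a$ equals $m\cdot ap(a)$ plus a term independent of $a$. Hence
$$Z_a=h(a)\bigl(1+(\sigma_a-\sigma_v)/m\bigr)$$
for every neighbor $a\in J$ of $v'$. These are the only values needed. □

### B. From random weights to all weights

Proof of Theorem 1. A simple path enters each node at most once. By Proposition 1,
$$Q(x)=\sigma_L(S)\prod_v x_v$$
is therefore an integer polynomial of degree at most $n$. Suppose that the given circuit has size $L$, and note that $L\ge n\ge k$.

Let $p$ be a prime with $4Cn/\varepsilon^2\le p\le\varepsilon2^B/(2n^2)$. Given a uniform point over $\mathbb F_p$, lift each coordinate to a uniform member of its residue class in $\{b_{uv}+1,\dots,b_{uv}+p\lfloor2^B/p\rfloor\}$. The result is within total variation distance $n^2p/2^B\le\varepsilon/2$ of the distribution in Definition 1. After fixing the coins of the lift, we have a circuit that computes $Q\bmod p$ on an $\varepsilon/2$ fraction of the points. Proposition 3 turns it into a circuit that is correct everywhere.

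Apply Lemma 4 to the inputs in Theorem 3, and clear denominators in its queries. The values of $Q$ that it needs have $n^{O(1)}$ bits. If $c$ is large, the range above contains enough primes of size $(n/\varepsilon)^{O(1)}$ to recover these values by Chinese remaindering. Thus $\mathrm{cyc}_{G-S}$ has a circuit of size $(L/\varepsilon)^{O(1)}$. Theorem 3 gives the claim after enlarging $c$. □

Proof of Theorem 2. Counting Hamiltonian cycles in a planar subcubic graph $F$ is #P-hard [22]. A model of $F$ in a grid of polynomial size can be found in polynomial time. For a suitable $i=\mathrm{poly}(|F|)$, the randomized algorithm of [9] finds that grid as a minor of $G_i-S_i$. This gives a subdivision of $F$.

Put weight $y$ on one edge of each subdivided path, weight 1 on its other edges, and weight 0 elsewhere. The required count is the coefficient of $y^{|V(F)|}$ in the cycle sum. By interpolation, Lemma 4 and Chinese remaindering, it suffices to evaluate $Q$ at any point $x$ modulo polynomially bounded primes $p>100n$.

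The lift above is correct on a uniform point with probability at least $0.7$. As in [13], choose uniform vectors $x',x''$ and query $x+tx'+t^2x''$ for $t=1,\dots,100n$. These points are uniform and pairwise independent. By Chebyshev's inequality, with probability at least $3/4$ there are at most $40n$ wrong answers. Berlekamp–Welch decoding then recovers the restriction of $Q$ to the curve, which has degree at most $2n$, and hence $Q(x)$. Repetition makes the error negligible. □

## IV. Influence computation with uniform weights

Here the graph determines the weights, so the randomness must come from the graph. We ask for the spreads of all single seeds, which are the values compared in the first round of the greedy algorithm of [2].

*Theorem 4:* Assume non-uniform ETH. There are $\delta_0,c>0$ such that the following holds for every fixed $0<\delta\le\delta_0$ and $\eta>0$, and all large $n$. Let $G$ be the Erdős–Rényi graph with edge probability $(1+n^{-1/3+\delta})/n$, carrying uniform weights. Every circuit that maps $G$ to $(\sigma_L(\{v\}))_v$ with probability at least $\eta$ has size at least $2^{n^{3\delta}/\log^c n}$.

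With high probability every component has $O(n^{3\delta})$ independent cycles [24], [25]. Proposition 2 therefore matches the exponent up to a polylogarithmic factor.

Proof. *A formula for the spread.* A *lollipop* is a cycle together with a path from $s$ that meets the cycle only in its last node. The path may be trivial. For uniform weights we claim that
$$\sigma_L(\{s\})=1+\deg(s)-2\sum_{\text{lollipops }O}\ \prod_{v\in O\setminus\{s\}}\frac1{\deg(v)}.\tag{IV.1}$$
This refines the known bound $\sigma_L(\{s\})\le1+\deg(s)$ [23].

For a nontrivial simple path $\pi$ from $s$, let $d(\pi)$ be the degree of its last node. Let $r(\pi)$ count the edges outside $\pi$ that join this node to $\pi$. The product $w(\pi)d(\pi)$ is the weight of $\pi$ without its last edge. Counting one-edge extensions gives
$$\sum_\pi w(\pi)d(\pi)=\deg(s)+\sum_\pi w(\pi)\bigl(d(\pi)-1-r(\pi)\bigr).$$
Each lollipop arises in two ways from a path and a closing edge, which proves (IV.1).

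*The shape of the graph.* Put $\theta=n^{-1/3+\delta}$ and $N=n^{3\delta}$. Ding, Kim, Lubetzky and Peres [24] describe the largest component when $\theta^3n\to\infty$ and $\theta=o(n^{-1/4})$. It inherits every high-probability property of the following model. Take a random cubic multigraph $K$ on $\Theta(N)$ nodes. Replace its edges by paths of independent geometric lengths with mean $1/\theta$. Attach an independent Poisson$(1-\theta)$ branching tree to each node.

For $\delta_0<1/120$, the following hold with high probability.

- The graph $K$ has constant expansion [36], and hence treewidth $\Theta(N)$.
- Every path has length at least $n^{0.3}$, and has at least $n^{1/4}$ nodes of degree 2 in $G$.
- The graph $G$ has maximum degree at most $\log n$, at least $n/3$ isolated nodes, and a 2-core of $o(n)$ nodes [25].

Let $G_0$ be $G$ without the edges that join a leaf to the 2-core. Given $G_0$, each of its isolated nodes independently becomes a leaf with probability $o(1)$, attached to a uniform core node. By the Poisson approximation to the binomial, the leaf counts at the core nodes are within total variation distance $o(1)$ of independent Poisson variables with a common mean in $[1/4,2]$. Truncating these variables at $\log n$ costs another $o(1)$.

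By averaging, fix a graph $G_0$ with the listed properties, and fix the leaf counts outside the interiors of the paths, so that the circuit still succeeds with probability at least $\eta-o(1)$. Fix a node $s$ of $K$. For each edge $e$ of $K$, let $a_e$ be the product of $1/\deg(u)$ over the interior of its path. The $a_e$ are independent. By (IV.1), $\sigma_L(\{s\})=\Psi(a)$ for a fixed multilinear polynomial $\Psi$, given by a sum over the lollipops of $K$.

*Self-reduction.* Call a prime $p\in[N^2,n^{1/10}]$ *usable* if $2,3,5$ generate $\mathbb F_p^*$. Heath-Brown [26] showed that one of $2,3,5$ is a primitive root for $\Omega(X/\log^2X)$ primes up to $X$. So at least $n^{1/11}$ primes are usable.

For a usable $p$, a nontrivial character $\chi$ of $\mathbb F_p^*$ is not constant on $\{2,\dots,6\}$. An interior node $u$ of degree 2 in $G_0$ takes each of these degrees with constant probability. The values of $\chi$ are $(p-1)$-th roots of unity, so $|\mathbb E\chi(\deg u)|\le1-\Omega(p^{-2})$. Consequently
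$$|\mathbb E\chi(a_e)|\le\exp(-\Omega(n^{1/20})).$$
Thus each $a_e\bmod p$ is exponentially close to uniform on $\mathbb F_p^*$. Since $N/p\to0$, the vector $a\bmod p$ is within distance $o(1)$ of uniform on $\mathbb F_p^{E(K)}$.

Given a uniform point, sample leaf counts with the prescribed residues by rejection, separately on each path. Choose the leaves at random among the isolated nodes, and run the circuit. After fixing the coins, this computes $\Psi\bmod p$ on an $\eta/2$ fraction of the points. Now apply Proposition 3 and Chinese remaindering, skipping primes that divide a denominator. With polynomial overhead, we can evaluate $\Psi$ at every rational point of total length at most $n^{1/12}$.

*Recovering cycle sums.* Let $M$ be the simple graph underlying $K-s$, with weights $z$ of $N^{O(1)}$ bits. Take a shortest path $P$ in $K$ from $s$ to $M$, ending at $v$. Set $a=1$ on $P$, set $a_{uu'}=z_{uu'}\sqrt{\deg(u)\deg(u')}$ on $M$ with degrees taken in $G$, and set $a=0$ elsewhere. Multiply the values on the edges of $M$ at $v$ by a variable $t$.

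The coefficient of $t^2$ in $\Psi$ comes from exactly the lollipops whose path is $P$. It is therefore a known nonzero multiple of the $z$-weight of the cycles of $M$ through $v$. Extract it by interpolation, delete $v$ from $M$, and repeat. The answer is a rational with a known denominator, so approximating the square roots to $N^{O(1)}$ bits suffices. For small $\delta_0$, all queries have length at most $n^{1/12}$. Theorem 3 now gives the bound. □

## V. Cycle sums on an arbitrary graph

A *labeling* gives each edge of a graph $M$ either the weight 0 or a weight $y^{a(e)}$ with $a(e)\in\mathbb Z$. Write $C_M(y)$ for the resulting cycle sum.

### A. Two gadgets

To replace a node of degree $d\ge3$ by a *ring*, substitute a cycle of length $d$ and attach one old edge to each of its nodes, in any order.

*Lemma 5:* Let $M^\circ$ arise from a labeled graph $M$ by replacing some nodes by rings, and let $A=1+\sum_e|a(e)|$. There is a labeling of $M^\circ$, with exponents $O(A)$, for which $C_M$ is the part of $C_{M^\circ}$ with exponents in $(-A,A)$.

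Proof. In each ring, mark one edge and give it weight $y^{2A}$. Give the other ring edges weight 1. Multiply each old weight by $y^{-A}$ for each end of the edge that lies on a ring.

A ring itself has exponent $2A$. Suppose that another cycle makes $i$ passes through rings, of which $j$ use a marked edge. Its exponent is the sum of its old exponents minus $2A(i-j)$. This lies in $(-A,A)$ exactly when $i=j$, in which case each ring is passed at most once. Between two nodes of a ring, exactly one arc contains the marked edge. The cycles with $i=j$ therefore correspond bijectively to the cycles of $M$, with the same weights. □

Let $ab$ and $cd$ be edges with four distinct ends. To replace them by a *wheel*, delete them and add a 4-cycle $a'c'b'd'$, a center adjacent to its four nodes, and the edges $aa',bb',cc',dd'$. Let $aa'$ and $cc'$ inherit the weights of $ab$ and $cd$, and give the other new edges weight 1.

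*Lemma 6:* If $M'$ arises from $M$ in this way, then $C_{M'}\equiv C_M+1\pmod2$.

Proof. The wheel contains 13 cycles. Opposite rim nodes are joined in it by 9 paths, and adjacent rim nodes by 8. Each of the two pairings of the rim into adjacent nodes is realized by 3 pairs of disjoint paths. The pairing into opposite nodes is realized by none.

Group all other cycles by their part $J$ in $M-\{ab,cd\}$. The numbers of completions are as follows.

| The part $J$ | In $M$ | In $M'$ |
|---|---|---|
| a cycle | 1 | 1 |
| an $a$–$b$ path or a $c$–$d$ path | 1 | 9 |
| a path joining another pair of the four ends | 0 | 8 |
| two paths pairing $a$ with $b$ and $c$ with $d$ | 0 | 6 |
| two paths with another pairing | 1 | 3 |

All completions of a given $J$ have the same weight, and the two columns agree modulo 2. □

A *crossed copy* of a subcubic graph $U$ is obtained in three steps. Subdivide $U$. Replace some pairs of edges by wheels, where no two chosen edges share an end. Then replace the five nodes of each wheel by rings. The result is subcubic.

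*Theorem 5:* There is a constant $c$ such that the following holds. Let $K$ have treewidth $k\ge c$, and let $U$ be a subcubic graph with no isolated nodes and at most $k/\log^c k$ nodes. Then $K$ contains a subdivision of a crossed copy of $U$, and the crossed copy has at most $k^5$ nodes.

We prove Theorem 5 in Section VI.

### B. The lower bound

Proof of Theorem 3. We first build one graph $U$ that serves all instances of size $N$. Take a Beneš network with between $6N$ and $12N$ inputs. It routes any permutation on node-disjoint paths, and these paths can be found in polynomial time [27]. Split each node of degree 4 into adjacent entry and exit nodes. Join the outputs in pairs, and attach $2N$ new nodes to three private inputs each.

The graph $U$ is subcubic and has $O(N\log N)$ nodes. Every subcubic graph on at most $2N$ nodes has an efficiently computable subdivision in $U$: route the two ends of each edge to a private pair of outputs. For $N=k/\mathrm{polylog}\,k$, Theorem 5 gives a subdivided crossed copy $M$ of $U$ in $K$. We hard-wire it.

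A circuit for $\mathrm{cyc}_K$ now evaluates $C_M$ at $y=2^{|E(M)|+1}$, and the digits of this value give all coefficients. By Lemmas 5 and 6, we obtain $C_U\bmod2$ for every labeling with exponents $k^{O(1)}$. Given a labeled graph $F$ with at most $N$ edges and no isolated nodes, replace its nodes of degree above 3 by rings and embed the result in $U$. One more application of Lemma 5 gives $C_F\bmod2$. All numbers involved have $k^{O(1)}$ bits.

To test $F$ for Hamiltonicity, put $A=2N^2+1$ and choose each $a(e)$ independently and uniformly from $\{A+1,\dots,A+2N\}$. Exactly the Hamiltonian cycles have exponent at least $A|V(F)|$. If there is one, the isolation lemma [28] shows that, with probability at least $1/2$, some such exponent has coefficient 1. Amplify and fix the coins.

A circuit of size $L$ for $\mathrm{cyc}_K$ thus gives a Hamiltonicity circuit of size $Lk^{O(1)}$. Hence $Lk^{O(1)}\ge2^{\Omega(N)}$. □

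## VI. Embedding a crossed copy

We divide the host graph into clusters with small boundary. We first route $U$ as though paths could cross freely inside the larger clusters. We then realize these crossings in small grid minors. Besides the Chernoff and Cheeger inequalities, we use the following results.

- **(F1)** A graph of large treewidth $k$ has a connected subcubic minor with at most $k^5$ nodes that contains a set $T$ of $k/\mathrm{polylog}\,k$ nodes satisfying $|\partial Y|\ge\min(|Y\cap T|,|\bar Y\cap T|)$ for all $Y$. This combines the sparsifier of [29] with the existence of well-linked sets of size linear in the treewidth [30].
- **(F2)** A multigraph on $h$ nodes has at most $h^{2j}$ cuts of size at most $j$ times its positive minimum cut, for each integer $j\ge1$ [31].
- **(F3)** On an even number $m$ of points, one can adaptively choose $O(\log^2m)$ bisections so that, whichever perfect matchings across them are returned, their union has expansion $1/2$ [32].
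- **(F4)** For an absolute constant $c'$, an $m$-node graph with expansion $\varphi<1$ and maximum degree $d$ contains as a minor every graph with at most $m(\varphi/d)^{c'}/(c'\log m)$ nodes and edges in total [19].
- **(F5)** Consider bad events determined by independent variables. Suppose that numbers $\xi_E\in[0,1)$ satisfy $\Pr(E)\le\xi_E\prod(1-\xi_{E'})$, with the product over the other bad events sharing a variable with $E$. Then all bad events can be avoided. Conditioning on this multiplies the probability of any event by at most $\prod(1-\xi_{E'})^{-1}$, taken over the bad events sharing a variable with it [33].
- **(F6)** There is a constant $c_0\ge 1$ such that the following holds for $R\ge3$. Let $P$ be a node set in a graph $C$. Suppose that for every set $Y$ of at most $R^{c_0}$ nodes, some component $C_Y$ of $C-Y$ contains more than $2/3$ of $P$. Then $C$ has an $R\times R$ grid minor such that, whenever $|Y|<R$, every row missing $Y$ lies in $C_Y$. See [34, Lemma 14.6] and [35, Theorem 4.2], where this is stated for walls.

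In a grid minor, a *cell* is a branch set, and rows and columns are unions of cells.

Replace $K$ by the minor in (F1), and call the nodes of $T$ *terminals*. Set
$$\lambda=\lceil\log k\rceil,\qquad q=\lambda^{18},\qquad g=\lambda^{c_1},\qquad D=g\lambda^{17}.$$
The constant $c_1$ is fixed in Lemma 9. We take $k$ large throughout, so that $D\le k$ and $2D\le|T|$.

### A. Clusters and groups

Call a nonempty node set $X$ *admissible* if $|\partial X|\le D$ and $X$ contains at most half of $T$. Singletons are admissible. Among all partitions into admissible sets, choose one that minimizes $\sum_Xf(|\partial X|)$, where $f(x)=x\log(Dx)$.

The parts are called *clusters*. Each end of an edge between clusters is a *port*. Write $\mathrm{vol}(Y)$ for the number of ports in $Y$. By (F1), each cluster has at least as many ports as terminals.

*Lemma 7:* (a) Splitting a cluster into parts with $a\le b$ ports cuts at least $a/(10\lambda)$ edges. (b) Every union $Y$ of clusters satisfies $|\partial Y|\ge\min(D,\mathrm{vol}(Y)/2,\mathrm{vol}(\bar Y)/2)$.

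Proof. (a) Suppose that the split cuts $e<a/(10\lambda)$ edges. Both parts are admissible, and $a+e\le\frac34(a+b)$. Hence
$$f(a+e)+f(b+e)\le f(a+b)+4e\log D-a\log\tfrac43<f(a+b),$$
contrary to minimality.

(b) By symmetry, assume that $Y$ has at most half of $T$. If $Y\neq\emptyset$ and $|\partial Y|\le D$, then $Y$ is admissible. Minimality gives $\mathrm{vol}(Y)\log D\le f(|\partial Y|)\le2|\partial Y|\log D$. □

Every component of a cluster has a port, so clusters are connected by (a). We divide each cluster into connected *groups* with at most $g$ ports. Root a spanning tree at a leaf. While more than $g$ ports remain, detach a lowest subtree with at least $g/4$ ports; it has at most $g/2+3$. If a cluster is divided at all, each of its groups has at least $g/4$ ports.

Let $\Gamma$ be the graph on the groups in which two groups are adjacent if they lie in the same cluster or are joined by an edge of $K$.

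### B. Routing among groups

*Lemma 8:* If the constant in Theorem 5 is large enough in terms of $c_1$, then $\Gamma$ contains a subdivision of $U$ that uses at most $q$ groups of each cluster.

Proof. *Step 1: a graph on the ports.* Form a graph $H$ on the ports. Join the two ports of each edge between clusters. On the ports of each cluster, place a bounded-degree graph of expansion 1. Then $H$ has maximum degree $\Delta=O(1)$ and $h$ nodes, where $2D\le h\le3k^5$. Identify the terminals with distinct ports of their clusters.

Given a set $Y$ of ports, move each cluster wholly to the side that holds the majority of its ports. The number of moved ports is at most the number of cut edges inside clusters. Each moved port affects one edge between clusters. So at most $|\partial_HY|$ ports move, and the cut does not grow. Lemma 7(b) and (F1) give
$$|\partial_HY|\ge\min(D,|Y|/3,|\bar Y|/3),\qquad|\partial_HY|\ge\tfrac12\min(|Y\cap T|,|\bar Y\cap T|).\tag{VI.1}$$

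*Step 2: short random walks.* Let $\varphi=1/(24\log h)$. Take a maximal family of disjoint sets, called *hubs*, each having at least $D$ ports and inducing a graph of expansion $\varphi$.

Let $Y$ be disjoint from the hubs. Split it repeatedly along cuts that violate expansion $\varphi$. Charging each cut to its smaller side shows that at most $|Y|/24$ edges are cut. By maximality, the final pieces have fewer than $D$ ports. Applying (VI.1) to each piece gives
$$|\partial_HY|\ge|Y|/3-|Y|/12=|Y|/4.$$
In particular, a hub exists.

Consider the walk that takes each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Its transition matrix is symmetric. By the Dirichlet form of Cheeger's inequality, it reaches a hub within $O(\lambda)$ steps with probability at least $1-h^{-2}$. Run one such walk independently from every port, stopping at a hub or at this time limit. By symmetry, the expected number of walks visiting any port is $O(\lambda)$. By Chernoff's bound, we can fix the walks so that all reach hubs and each port is visited by $O(\lambda)$ of them.

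Let $A(u)$ be the hub reached from $u$. Ports with the same hub form a *class*, and each class contains its hub.

Inside a hub $A$, Cheeger's inequality shows that after $O(\lambda^3)$ steps the walk in $H[A]$ is at each port with probability at least $1/(2|A|)$. Define a random walk $W_u$ as follows. Choose a uniform port of $A(u)$, follow the fixed walk from $u$, and continue with the walk in the hub conditioned to end at the chosen port. This at most doubles the probability of each trajectory. With $\ell=\lambda^5$, symmetry gives
$$|W_u|\le\ell,\qquad\sum_u\Pr(v\in W_u)\le\ell\quad\text{for every port }v.\tag{VI.2}$$

*Step 3: sampling.* A *link* is an edge of $H$ or a loop, with one loop added at every port. For a link $e=uv$ and a group $\gamma$, define
$$\mu_e(\gamma)=\Pr(W_u\text{ meets }\gamma)+\Pr(W_v\text{ meets }\gamma),\qquad I(e,e')=\sum_\gamma\mu_e(\gamma)\mu_{e'}(\gamma).$$
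By (VI.2), $\sum_{e'}I(e,e')\le2(\Delta+2)g\ell^2\le D/\lambda^6$.

Let $t=\lambda^3$ and $\rho=\lambda^2/D$. Sample each link independently with probability $t\rho$, and place it in a uniformly random one of $t$ *layers*. Also put each terminal in a set $T'$ independently with probability $\rho/16$. Call a sampled link $e$ *good* if $\sum I(e,e')\le1/24$, where the sum is over the other sampled links.

A *test set* is either the set of links across a bipartition of the classes, or the set of loops in one class. By (VI.1), each test set has size $s\ge D/3$. By (F2), failure probabilities of $\exp(-\Omega(\rho s))$ sum to $o(1)$ over all test sets and layers. We claim that the following hold with high probability.

1. Each test set of size $s$ has at least $\rho s/4$ good links in every layer.
2. Each cut of size $s$ between classes has a side with at most $\rho s/4$ members of $T'$. Each class of size $s$ has at most $\rho s/4$ members of $T'$. Also $|T'|\ge\rho|T|/32$.
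3. Each cluster $X$ satisfies $\sum_{e\text{ sampled}}\sum_{\gamma\subseteq X}\mu_e(\gamma)\le\lambda^{11}$.

Property 2 follows from (VI.1) and Chernoff's bound. In property 3 the terms are independent and at most $2\ell$, and the mean is at most $t\rho(\Delta+2)D\ell=O(\lambda^{10})$. Chernoff's bound applies again.

For property 1, fix a test set $\mathcal E$ and a layer. All failure probabilities in the rest of this step are $\exp(-\Omega(\rho s))$. The layer contains at least $\rho s/2$ links of $\mathcal E$. The sum $\sum_{e'\text{ sampled}}\sum_{e\in\mathcal E}I(e,e')$ has independent terms of size at most $D/\lambda^6$, and its mean is at most $s/\lambda$. So it is at most $s/1536$.

Order the links. Call $e$ *left-heavy* if the sum of $I(e,e')$ over earlier sampled links exceeds $1/48$. At most $s/32$ links of $\mathcal E$ are left-heavy. Whether a link is left-heavy is known before its own coin is tossed. Among the first $\lfloor s/32\rfloor$ left-heavy links of $\mathcal E$, the number placed in our layer is therefore dominated by a binomial variable of mean at most $\rho s/32$. It is thus at most $\rho s/8$. The same holds in the reverse order. A sampled link that is heavy in neither order is good, which proves property 1.

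Fix an outcome with all three properties. Discard one terminal if necessary, so that $|T'|$ is even.

*Step 4: routing on good links.* Apply (F3) to $T'$, using a new layer for each bisection. Across any cut between classes, the imbalance of the bisection is at most the number of members of $T'$ on either side. By properties 1 and 2 and the max-flow min-cut theorem, the two halves can be matched by paths between classes that use distinct good links of the layer. If a matched pair has an empty path, give it a private good loop of that layer in its class. The same properties supply enough loops.

The simple graph underlying the matchings has degree at most $t$, expansion $1/(2t)$, and $k/\lambda^{O(1)}$ nodes. By (F4), it contains a subdivision of the graph obtained from $U$ by subdividing each edge once.

Expanding the matching edges into their paths, we obtain a subdivision $F$ of $U$ in which no two original nodes are adjacent. Each node of $F$ is assigned a class. Each edge $xy$ of $F$ is assigned its own good link, with one end allotted to $x$ and the other to $y$. Each end lies in the class of the node to which it is allotted.

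*Step 5: making the routes disjoint.* Independently for each node $x$ of $F$, choose a uniform port in the hub of its class. For each of the at most three ends $u$ allotted to $x$, draw $W_u$ with this port as its endpoint. Each walk has the distribution of Step 2. Let $B_x$ be the set of groups that these walks meet. It is connected in $\Gamma$, and $B_x\cup B_y$ is connected for every edge $xy$ of $F$.

For distinct nonadjacent $x,y$, let $E_{xy}$ be the event that $B_x$ and $B_y$ intersect. Such nodes share no link, and all the links are good. Hence $\sum_y\Pr(E_{xy})\le3/24=1/8$.

Put $\xi_E=2\Pr(E)$. For each $x$, the product of $1-\xi_E$ over the events involving $x$ is at least $3/4$. Since $2(3/4)^2\ge1$, (F5) applies. Condition on avoiding every $E_{xy}$. By (F5) and property 3, the probability that at least $j=\lambda^{12}$ of the sets $B_x$ meet a given cluster is at most
$$(4\lambda^{11}/3)^j/j!\le(4/\lambda)^j.$$
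So in some outcome every cluster has at most $3\ell j\le q$ used groups.

The sets $B_a$ of the original nodes of $U$ are disjoint. For an edge $ab$ of $U$, the union of the sets $B_x$ along its interior is connected and meets or is adjacent to both $B_a$ and $B_b$. It is disjoint from the sets of the other original nodes and from the unions for other edges. Thus $U$ is a minor of the graph on the used groups. Being subcubic, it occurs there as a subdivision. □

### C. Crossings inside a cluster

Let $r=c_2q$, where $c_2$ is an absolute constant large enough for the drawing at the end of this section.

*Lemma 9:* For a suitable $c_1$, the following holds. Let $X$ be a cluster with more than one group, and let $Z\subseteq X$ have at most $3q$ nodes. Prescribe $3q+1$ rows of the $r\times r$ grid. Then $K[X]$ contains a model of this grid and, outside it, disjoint connected sets called *stubs*, such that:

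- the stubs cover $Z$;
- each stub contains nodes of $Z$ from exactly one group;
- the stubs are adjacent to the last cells of distinct prescribed rows.

Proof. Put $C=K[X]$, $j=6q+1$ and $R=(6qj+1)(r+1)$. Choose $c_1$ so that $g\ge400\lambda R^{c_0}$. This is possible because $q$ and $R$ do not depend on $g$.

Let $|Y|\le R^{c_0}$. By Lemma 7(a), the components of $C-Y$ that hold at most half of the ports have at most $30\lambda|Y|$ ports in total. Together with $Y$ they have fewer than $g/12$. The cluster has more than $g$ ports, and each node has at most three. So one component $C_Y$ contains more than $2/3$ of the nodes with ports, and it meets every group. Take the $R\times R$ grid given by (F6), and fix a rooted spanning tree in each row.

We claim that each $z\in Z$ lies in a connected subset $\gamma_z$ of its group $\gamma$ with the following property. There are $j$ disjoint paths from $\gamma_z$ to distinct rows, and these paths together with $\gamma_z$ meet at most $2j$ rows.

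If $\gamma$ meets at least $j$ rows, grow $\gamma_z$ from $z$ until it meets exactly $j$, and use trivial paths. Otherwise take $\gamma_z=\gamma$. No set $Y$ of fewer than $j$ nodes separates $\gamma$ from the roots, since $C_Y$ meets $\gamma$ and contains a row. Menger's theorem gives $j$ disjoint paths from $\gamma$ to roots. Choose them with the fewest edges outside the row trees.

Suppose that these paths meet a row in which none of them ends. Take a node they meet that is closest to the root in that row's tree, and divert its path along the tree to the root. This reduces the number of edges outside the trees, a contradiction. The claim follows.

Over all $z$, at most $6qj$ rows are met. Hence some $r$ consecutive rows are untouched. Let $M$ be the grid formed by their first $r$ columns, and put $C'=C-M$. For each prescribed row, choose a *target*: a node of its cell in column $r+1$ that is adjacent to its cell in column $r$.

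Let $Y$ be a smallest set separating $Z$ from the targets in $C'$, so $|Y|\le3q$. Some column beyond the $r$-th misses $Y$, and so does the remainder of some prescribed row. Thus one component $C^*$ of $C'-Y$ contains a target and every intact row that misses $Y$. Each node of $Y$ lies on at most one of the $j$ paths from $\gamma_z$ and in at most one row. Since $j>2|Y|$, the set $\gamma_z$ meets $C^*$.

Let $A$ be the union of the components of $C'-Y$ that meet $Z$. It is disjoint from $C^*$. So within $\gamma_z$ there is a path from $z$ to $Y$ whose earlier nodes lie in $A$. Take the components of the union of these paths. Each lies in one group, lies in $A\cup Y$, and contains a node of $Y$.

Menger's theorem also gives $|Y|$ disjoint paths from $Z$ to the targets, each meeting $Y$ exactly once. After that node they avoid $A\cup Y$. Extend each component by one such final segment that starts in it. The resulting sets are the stubs. □

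Proof of Theorem 5. Let $U'$ be the subdivision from Lemma 8. Represent each of its edges between clusters by an edge of $K$. In each cluster with several groups, apply Lemma 9 to the set of ends of these edges, which has at most $3q$ nodes. Space the prescribed rows a large constant distance apart.

Modify $U'$ in each such cluster as follows. Replace each used group by a new *center* joined to that group's stubs. Attach the edges leaving the cluster to the corresponding stubs, and attach the edges within the cluster to the centers. Contracting the stubs into the centers restores $U'$. So the modified graph contains a subdivision $U''$ of $U$.

Everything in $U''$ already has a model in $K$, except the centers and their incident edges. A cluster has at most $q$ centers and at most $3q$ such edges, and we draw these in its grid. Place the centers along the last column, spaced apart from each other and from the stubs. Give each edge a private row at each of its two ends, and a private column joining these rows. Keep all these lines a large constant distance apart. A grid of side $O(q)$ suffices.

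Each crossing in this drawing is between one horizontal and one vertical segment. A wheel whose rings follow the planar order is a fixed planar graph, with its four outgoing edges in alternating order. It therefore fits in a subgrid of constant size around the crossing.

Making this replacement at every crossing gives a crossed copy of $U$ as a minor of $K$. It has at most $k^5$ nodes. It is subcubic, so the original graph contains a subdivision of it. □

## VII. Future work

Several questions remain. First, our results concern undirected networks. Treewidth cannot be the right parameter for all directed networks, since acyclic ones are easy [1]. Second, Theorems 1 and 4 use a non-uniform hypothesis and lose a large power of the logarithm, and it would be useful to improve both points. Third, Theorem 4 covers only a range just above the critical window, and we do not know whether uniform weights are hard on average at constant average degree above 1. Finally, our bounds are for exact computation and do not limit Monte-Carlo estimation. One may ask how many digits of the spread can be computed efficiently on a typical instance.
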